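# ON A TOPOLOGICAL BARVINOK–PATAKI THEOREM FOR ROBUST MULTIOBJECTIVE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many worst-case scenarios are needed in the optimality conditions of a robust multiobjective problem on $\mathbb R^n$ whose data are not concave in the uncertain parameters. The uncertainty sets are compact metric spaces, and the data satisfy regularity conditions that hold in the convex and the continuously differentiable cases. Suppose that, near the solution, the superlevel sets in the uncertain parameter have total mod 2 Betti number at most $b$. We prove that $O(b^2\sqrt n+b^4)$ scenarios per function suffice at weakly robust efficient solutions. Under a constraint qualification, the same holds with positive objective multipliers at properly robust efficient solutions. For $b=2$ the number $s$ of scenarios satisfies $s(s+1)/2\le n+2$, which is the Barvinok–Pataki inequality for quadratic data on a sphere. This inequality is sharp, and the order $\sqrt n$ is optimal for every $b\ge2$. The same bounds hold for the Carathéodory number of a compact set whose half-space sections have total mod 2 Betti number at most $b$.

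2020 *Mathematics Subject Classification.* 90C29, 90C46, 52A35, 55N30.

*Key words and phrases.* Robust multiobjective optimization, worst-case scenarios, Carathéodory number, Barvinok–Pataki bound, Betti numbers.

## 1. Introduction

Let $\mathcal U_1,\dots,\mathcal U_p$ and $\mathcal V_1,\dots,\mathcal V_m$ be nonempty compact metric spaces. Functions $f_i:\mathbb R^n\times\mathcal U_i\to\mathbb R$ and $g_j:\mathbb R^n\times\mathcal V_j\to\mathbb R$ define the uncertain problem

$$\text{(UMP)}\qquad \text{Minimize } (f_1(x,u_1),\dots,f_p(x,u_p))\quad\text{subject to } g_j(x,v_j)\le0,\ j=1,\dots,m.$$

With $\phi_i(x):=\max_{u\in\mathcal U_i}f_i(x,u)$ and $\psi_j(x):=\max_{v\in\mathcal V_j}g_j(x,v)$, its robust counterpart is

$$\text{(RMP)}\qquad \text{Minimize } (\phi_1(x),\dots,\phi_p(x))\quad\text{subject to } \psi_j(x)\le0,\ j=1,\dots,m.$$

Let $\mathcal C$ be the feasible set of (RMP). A point $x^*\in\mathcal C$ is *weakly robust efficient* if no $x\in\mathcal C$ has $\phi_i(x)<\phi_i(x^*)$ for all $i$. It is *properly robust efficient* if there is $M>0$ such that, whenever $x\in\mathcal C$ and $\phi_i(x)<\phi_i(x^*)$, some index $k$ satisfies

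$$\phi_i(x^*)-\phi_i(x)\le M\big(\phi_k(x)-\phi_k(x^*)\big).$$

Lee and Lee [13], extending Lee and Son [14], proved multiplier rules for both kinds of solutions that use one scenario per function. They assume concavity in the uncertain parameter, so the scenarios whose value reaches a given level form a convex set. Optimality conditions without concavity are also known [4, 15]. In that case one takes convex combinations over the worst-case scenarios, and Carathéodory's theorem bounds their number by $n+1$.

One nonconcave case behaves much better. For smooth data that are quadratic in a parameter ranging over a sphere, a subgradient is described by a positive semidefinite moment matrix subject to $n+2$ linear equations. The rank bound of Barvinok [3] and Pataki [16], with the decomposition of Sturm and Zhang [18], then gives $s$ scenarios with $\binom{s+1}2\le n+2$. This argument uses the algebra of matrices. However, the superlevel sets in this case are also topologically simple: their total Betti number is at most two (Example 4.5), against one in the concave case. This suggests a question.

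*Does a bound on the total Betti number of the superlevel sets, with no algebraic structure, force the square-root law?*

The aim of this paper is to show that it does. For an integer $e\ge0$ put

$$N_1(e):=1,\qquad N_2(e):=\max\Big\{s:\binom{s+1}2\le e+2\Big\},$$

$$N_b(e):=\Big\lfloor\binom b2\big(\sqrt{2e}+b(b-1)\big)\Big\rfloor\quad(b\ge3).$$

Under the conditions (C1)–(C5) and (T$_b$) of Section 2, a subgradient lying in an $e$-dimensional face of the generalized gradient needs at most $N_b(e)$ scenarios (Theorem 3.3). In the multiplier rules, the dimensions $e$ of all the objectives and constraints add up to at most $n$ (Theorems 4.3 and 4.4). We assume nothing about the dimensions of the uncertainty sets or the degrees in which cohomology occurs. The case $b=1$ belongs with classical minimax theorems such as Debreu's [6], and the new content is $b\ge2$.

The closest earlier work is that of Bárány and Karasev [2]. Generalizing a theorem of Fenchel, they bound the Carathéodory number of a compact subset of $\mathbb R^n$ by $n-k+1$ when all its linear images in $\mathbb R^k$ are convex. They note that this criterion does not give the right bound for the quadratic Veronese variety [2, Remark 2.6]. Betti numbers bound Helly and Radon numbers in [10, 17], where the hypothesis concerns all intersections of the sets. Our hypothesis concerns one set at a time. We know of no earlier $o(n)$ bound for the Carathéodory number from a bound on Betti numbers alone.

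The proof borrows several ideas. Fibrewise joins and the Leray spectral sequence appear in [2, Section 5], and a related spectral sequence for quadratic maps appears in [1]. The filtration of functors by dimension comes from generic representation theory [12]. We compare the spectral sequences of successive tensor powers of one complex of sheaves. Passing from the $k$th power to the next uses up at least $k+1$ dimensions, which produces the square root.

## 2. Preliminaries

We write $\partial$ for Clarke's generalized gradient, $g^\circ$ for the generalized directional derivative [5], and $g'$ for the one-sided directional derivative. Let $\mathcal V$ be a nonempty compact metric space and let $g:\mathbb R^n\times\mathcal V\to\mathbb R$. The standing conditions of [13] are these:

- **(C1)** $g$ is jointly upper semicontinuous.
- **(C2)** Near each point, the functions $g(\cdot,v)$ have a common Lipschitz constant.
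- **(C3)** Each $g(\cdot,v)$ is regular, that is, $g_x^\circ=g_x'$.
- **(C4)** The set-valued map $(x,v)\mapsto\partial_xg(x,v)$ is upper semicontinuous.

Put $\psi(x):=\max_v g(x,v)$ and $\mathcal V(x):=\{v:g(x,v)=\psi(x)\}$. For $S\subset\mathcal V$ put $\partial_xg(x,S):=\bigcup_{v\in S}\partial_xg(x,v)$.

**Lemma 2.1** (Clarke; see [13, Lemma 2.4]). *Under* (C1)–(C4), *the function $\psi$ is locally Lipschitz, the set $\partial_xg(x,\mathcal V(x))$ is compact, and*

$$\partial\psi(x)=\operatorname{co}\partial_xg(x,\mathcal V(x)).$$

Let $\mathbb F$ be the field with two elements. For a compact metric space $Z$, let $\beta(Z)$ be the total dimension of its Čech cohomology over $\mathbb F$. Thus $\beta=1$ for a point and $\beta=2$ for a sphere. At a given point $x^*$ we use two further conditions.

- **(C5)** For every $d\in\mathbb R^n$ and $\varepsilon>0$ there is $\tau_0>0$ such that, for all $0<\tau<\tau_0$ and $v\in\mathcal V(x^*)$,
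$$g(x^*+\tau d,v)\ge g(x^*,v)+\tau\big(g_x'(x^*,v;d)-\varepsilon\big).$$
- **(T$_b$)** There is $\delta>0$ such that $\beta(\{v:g(x,v)\ge t\})\le b$ whenever $\|x-x^*\|<\delta$ and $t>\psi(x^*)-\delta$.

**Remark 2.2.** Conditions (C1)–(C5) hold if $g$ is jointly continuous and either convex in $x$ or differentiable in $x$ with jointly continuous gradient. These are the two cases mentioned in [13, Remark 2.3]. Quasiconcavity of $g(x,\cdot)$ on a convex set $\mathcal V$ implies (T$_1$).

**Lemma 2.3.** *Let $Z\subset Z_l$, $l=1,2,\dots$, be compact subsets of $\mathcal V$ with $\beta(Z_l)\le b$. If every neighborhood of $Z$ contains some $Z_l$, then $\beta(Z)\le b$.*

*Proof.* By continuity of Čech cohomology [7, Chapter X], finitely many linearly independent classes on $Z$ extend to a compact neighborhood, and hence to some $Z_l$. The extensions are linearly independent. □

For sheaves of $\mathbb F$-vector spaces on $\mathbb R^e$, let $H_c^*$ denote cohomology with compact supports, or hypercohomology in the case of complexes. We use the following standard facts [11].

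1. For every sheaf, $H_c^i$ vanishes unless $0\le i\le e$. The functors $H_c^i$ commute with direct sums and direct limits.
2. Let $\mathbb F_C$ be the constant sheaf on a nonempty open convex set $C$, extended by zero. The inclusion $\mathbb F_C\to\mathbb F_{\mathbb R^e}$ induces an isomorphism on $H_c^*$. This cohomology is $\mathbb F$ in degree $e$ and zero otherwise.
3. A complex $\mathcal F$ in nonnegative degrees, with cohomology sheaves $\mathcal H^q$, has a spectral sequence $E_2^{i,q}=H_c^i(\mathcal H^q)\Rightarrow H_c^{i+q}(\mathcal F)$. Every differential raises $i+q$ by one and strictly lowers $q$.

We also need an algebraic lemma. A *graded space* is an $\mathbb F$-vector space graded by the positive integers, and maps of graded spaces preserve degrees. A *type of rank $r$* is a sequence $J=(j_1\le\dots\le j_r)$ of positive integers. Let $V_J$ be the graded space with a basis of degrees $j_1,\dots,j_r$, let $G_J$ be its finite automorphism group, and put

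$$\sigma_J:=\sum_{i=1}^r(j_1+\dots+j_i).$$

**Lemma 2.4.** *Let $r\ge1$ and $\ell=\binom{r+1}2$. There is an idempotent $y$ in the group algebra $\mathbb F[S_\ell]$ such that the functor $D(V):=yV^{\otimes\ell}$ has the following properties.*

(i) *If $\dim V<r$, then $D(V)=0$.*

(ii) *For $J$ of rank $r$, the space $D(V_J)^{\otimes k}$ vanishes in degrees below $k\sigma_J$.*

(iii) *If $k\ge2\ell$, or if $r=1$ and $k\ge1$, its part of degree $k\sigma_J$ contains a copy of the regular module $\mathbb F[G_J]$.*

(iv) *If $r\ge2$, then $y$ annihilates the trivial module. If $r=1$, then $y=1$.*

*Proof.* Take the staircase Young diagram with rows of lengths $r,r-1,\dots,1$. Let $R$ and $C$ be its row and column groups, and put

$$y=\Big(\sum_{\gamma\in C}\operatorname{sgn}(\gamma)\gamma\Big)\Big(\sum_{\rho\in R}\rho\Big).$$

Over $\mathbb Z$ we have $y^2=Hy$, where $H$ is the product of the hook lengths [8, Lecture 4]. All hook lengths of a staircase are odd, so $y$ is idempotent modulo 2. For $r\ge2$ the number $|R||C|$ is even, which gives (iv).

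The image of $y$ lies in $\Lambda^1V\otimes\dots\otimes\Lambda^rV$, with exterior powers embedded by antisymmetrization. This gives (i) and (ii). Statement (iii) is immediate for $r=1$.

Given an ordered basis $z_1,\dots,z_r$, let $t$ be the tensor with $z_i$ in every box of row $i$. Over $\mathbb Z$,

$$yt=|R|\,w,\qquad\text{where } w=\bigotimes_{i=1}^r(z_1\wedge\dots\wedge z_i).$$

Hence $yw=Hw$, and modulo 2 we get $0\ne w\in D(V_J)$. The only nonzero scalar is $1$, so $w=w(F)$ depends only on the flag $F$ of the basis. It also determines $F$.

Consider the flags of homogeneous bases listed in nondecreasing degree. The group $G_J$ permutes them, their vectors $w(F)$ have degree $\sigma_J$, and their number is at most $\prod_{i=1}^r(2^i-1)<2^\ell$.

We claim that their tensors $w(F)^{\otimes k}$ are linearly independent for $k\ge\ell$. Let $S$ be a nonempty set of the vectors $w(F)$. Choose a linear form $\alpha_0$ that equals $1$ somewhere on $S$, and keep the vectors on which it equals $1$. If more than one remains, choose a linear form $\alpha$ that is not constant on them. One of $\alpha$ and $\alpha+\alpha_0$ equals $1$ on a nonempty subset containing at most half of them; keep that subset. After at most $\ell-1$ halvings, one vector remains. Repeating $\alpha_0$ as needed, we get a product of $k$ linear forms that equals $1$ at exactly one element of $S$. Thus $\sum_{w\in S}w^{\otimes k}\ne0$, proving the claim.

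For $k\ge2\ell$, the tensors $w(F)^{\otimes\ell}\otimes w(F')^{\otimes(k-\ell)}$ are therefore linearly independent, and $G_J$ permutes them. Choose $F'$ by reversing the basis of $F$ within each degree. An automorphism fixing both flags is diagonal, hence is the identity. The orbit of this pair spans a copy of $\mathbb F[G_J]$. □

## 3. Scenario reduction theorems

In the next two statements, $W$ is a compact metric space and $A\subset\mathbb R^e\times W$ is a closed set such that

$$A(x):=\{v:(x,v)\in A\}\ne\emptyset\ \text{ for all }x,\qquad \{x:v\notin A(x)\}\ \text{ is convex for all }v.\tag{3.1}$$

A *transversal* is a subset of $W$ that meets every $A(x)$.

**Lemma 3.1.** *Let $s\ge2$, and suppose that no transversal has fewer than $s$ points. Then there is a complex $\mathcal F$ of sheaves on $\mathbb R^e$, in nonnegative degrees, with the following properties.*

(i) *The stalk of its $j$th cohomology sheaf at $x$ is the reduced Čech cohomology $\widetilde H^{j-1}(A(x))$.*

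(ii) *For $1\le k<s$, the space $H_c^i(\mathcal F^{\otimes k})$ is $\mathbb F$ for $i=e$ and zero otherwise.*

*Proof.* Choose finite open covers $\mathcal O_1,\mathcal O_2,\dots$ of $W$ with mesh tending to zero, so that each member of $\mathcal O_{l+1}$ has its closure in an assigned member of $\mathcal O_l$. Let $\Delta_l$ be the full simplex with vertex set $\mathcal O_l$. For a face $S$ of $\Delta_l$ put

$$C_S:=\Big\{x:A(x)\cap\bigcap_{O\in S}\overline O=\emptyset\Big\}.$$

This set is open by compactness and convex by (3.1), and it increases with $S$. Hence the sheaves

$$\mathcal F_l^q:=\bigoplus_{|S|=q+1}\mathbb F_{C_S}$$

form a subcomplex of the constant complex of simplicial cochains $C^*(\Delta_l)$.

The stalk of $\mathcal F_l$ at $x$ is the cochain complex of $\Delta_l$ relative to the nerve of $\{\overline O\cap A(x):O\in\mathcal O_l\}$. The assignments of members induce maps $\mathcal F_l\to\mathcal F_{l+1}$. Let $\mathcal F$ be the direct limit. The nerves of these closed covers of $A(x)$ interleave with the nerves of the corresponding open covers, which are cofinal. Since each $\Delta_l$ is contractible, (i) follows.

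Let $k<s$. By hypothesis, the open sets $(W\setminus A(x))^k$, $x\in\mathbb R^e$, cover $W^k$. By the Lebesgue number lemma, for large $l$ every product $\overline O_1\times\dots\times\overline O_k$ with $O_i\in\mathcal O_l$ lies in one of them. Hence every intersection $C_{S_1}\cap\dots\cap C_{S_k}$ is nonempty.

The terms of $\mathcal F_l^{\otimes k}$ are direct sums of the sheaves $\mathbb F_{C_{S_1}\cap\dots\cap C_{S_k}}$. By fact 2, the inclusion of $\mathcal F_l^{\otimes k}$ in the constant complex $C^*(\Delta_l)^{\otimes k}$ induces an isomorphism on $H_c^*$. That constant complex is quasi-isomorphic to $\mathbb F_{\mathbb R^e}$, compatibly with refinement. Passing to the limit gives (ii). □

**Theorem 3.2.** *Assume* (3.1), *and let $\beta(A(x))\le b$ for all $x\in\mathbb R^e$. Then there is a transversal with at most $N_b(e)$ points.*

*Proof.* Let $s\ge2$, and suppose that no transversal has fewer than $s$ points. It suffices to show that $s\le N_b(e)$. Take $\mathcal F$ from Lemma 3.1, with cohomology sheaves $\mathcal H^j$. Since $A(x)$ is nonempty, each $\mathcal H_x:=\bigoplus_j\mathcal H_x^j$ is a graded space, of dimension at most $b-1$.

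*Step 1: choice of a rank.* Let $T$ be any functor, not necessarily additive, from finite-dimensional graded spaces to $\mathbb F$-vector spaces. Extend it to all graded spaces by direct limits over finite-dimensional subspaces. The extension commutes with direct limits. Hence the sheaf $T(\mathcal H)$ associated with the presheaf $O\mapsto T(\bigoplus_j\mathcal H^j(O))$ has stalks $T(\mathcal H_x)$. Put

$$h^i(T):=H_c^i(T(\mathcal H)).$$

The functors $h^i$ commute with direct sums and take short exact sequences of functors to long exact sequences. They vanish unless $0\le i\le e$.

Let $\mathcal T_r$ be the class of functors that vanish on all graded spaces of dimension less than $r$. Then $h^*$ vanishes on $\mathcal T_b$, because all the stalks are zero. On the other hand $H_c^e(\mathcal F)\ne0$, so some $H_c^i(\mathcal H^j)$ is nonzero, and $h^*$ does not vanish on $\mathcal T_1$. For $b=1$ this is a contradiction, and the proof is finished.

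For $b\ge2$, let $r$ be the largest integer such that $h^*$ does not vanish on $\mathcal T_r$. Then $1\le r\le b-1$. From now on all types have rank $r$.

*Step 2: splitting by types.* Let $P_J(V)$ be the vector space with basis $\operatorname{Hom}(V_J,V)$, modulo the span of the noninjective maps. This is a functor of $V$. Its values are free right $\mathbb F[G_J]$-modules, since $G_J$ acts freely on the injective maps. For a $G_J$-module $Y$ put

$$h_J^i(Y):=h^i\big(P_J\otimes_{\mathbb F[G_J]}Y\big).$$

By freeness, $h_J^*$ takes short exact sequences of modules to long exact sequences.

Let $T\in\mathcal T_r$. A noninjective map out of $V_J$ factors through a space of dimension less than $r$, so $T$ sends it to zero. Hence $[\varphi]\otimes z\mapsto T(\varphi)z$ defines a natural transformation

$$\bigoplus_JP_J\otimes_{\mathbb F[G_J]}T(V_J)\longrightarrow T.$$

It is bijective on spaces of dimension at most $r$. Its kernel and cokernel therefore belong to $\mathcal T_{r+1}$, where $h^*$ vanishes. Thus

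$$h^i(T)\cong\bigoplus_Jh_J^i(T(V_J))\qquad(T\in\mathcal T_r).\tag{3.2}$$

Discard the types for which $h_J^*$ vanishes on all modules. At least one type remains. For each remaining $J$, let $\nu_J\in\{0,\dots,e\}$ be the least $i$ such that $h_J^i$ is nonzero on some module.

The functor $h_J^{\nu_J}$ preserves injections and direct sums, and every module over a finite group algebra embeds in a free module. It follows that

$$h_J^{\nu_J}(Y)\ne0\quad\text{whenever }Y\text{ contains a copy of }\mathbb F[G_J].\tag{3.3}$$

*Step 3: comparison of successive powers.* For $k\ge1$ put

$$a_k:=\min_J(\nu_J+k\sigma_J).$$

Among the minimizing types, take one with the least $\sigma_J$, and denote its pair $(\nu_J,\sigma_J)$ by $(\nu_k,\sigma_k)$.

Take $\ell$, $y$ and $D$ from Lemma 2.4, and let $\mathcal G_k:=(y\mathcal F^{\otimes\ell})^{\otimes k}$. This is a direct summand of $\mathcal F^{\otimes\ell k}$. Let $T_k^q(V)$ be the part of degree $q$ of $D(V)^{\otimes k}$. Then $T_k^q\in\mathcal T_r$, and by the Künneth formula the $q$th cohomology sheaf of $\mathcal G_k$ is $T_k^q(\mathcal H)$. By (3.2), the spectral sequence of $\mathcal G_k$ has

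$$E_2^{i,q}\cong\bigoplus_Jh_J^i(T_k^q(V_J)).$$

The summand indexed by $J$ vanishes unless $i\ge\nu_J$ and $q\ge k\sigma_J$. In particular, $E_2$ vanishes in total degrees below $a_k$.

**Claim.** *If $k$ is as in Lemma 2.4(iii) and $H_c^{a_k}(\mathcal G_k)=0$, then*

$$\nu_{k+1}\ge\nu_k+k+1.\tag{3.4}$$

By (3.3), the entry $E_2^{\nu_k,k\sigma_k}$ is nonzero. It has the least possible total degree, so every differential entering it is zero. It does not survive, so some differential leaving it is nonzero. The target of that differential has total degree $a_k+1$ and lies in a row $q<k\sigma_k$. Hence some type $J'$ satisfies

$$\sigma_{J'}\le\sigma_k-1,\qquad \nu_{J'}+k\sigma_{J'}\le a_k+1.$$

Adding these gives $\nu_{J'}+(k+1)\sigma_{J'}\le a_k+\sigma_k$. Every type with $\sigma_J\ge\sigma_k$ has $\nu_J+(k+1)\sigma_J\ge a_k+\sigma_k$. By our rule for breaking ties, $\sigma_{k+1}<\sigma_k$.

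By the same rule, the pair $(\nu_{k+1},\sigma_{k+1})$ does not attain $a_k$. Thus

$$\nu_{k+1}+k\sigma_{k+1}\ge\nu_k+k\sigma_k+1,$$

and (3.4) follows.

*Step 4: counting.* Suppose first that $r=1$, so that $\mathcal G_k=\mathcal F^{\otimes k}$. Since $H_c^e(\mathcal G_{s-1})\ne0$, we have $a_{s-1}\le e$. The sequence $a_k$ is strictly increasing, because every $\sigma_J\ge1$. So $a_k<e$ for $1\le k\le s-2$, and Lemma 3.1(ii) shows that the Claim applies to these $k$. Therefore

$$e\ge\nu_{s-1}+(s-1)\sigma_{s-1}\ge\sum_{k=1}^{s-2}(k+1)+(s-1)=\binom{s+1}2-2.$$

Thus $s\le N_2(e)\le\sqrt{2e}+2$, and so $s\le N_b(e)$. This includes the whole case $b=2$.

Now let $r\ge2$, and put $K:=\lfloor(s-1)/\ell\rfloor$. For $1\le k\le K$, the space $H_c^*(\mathcal F^{\otimes\ell k})$ is one-dimensional over $\mathbb F$, so permutations act trivially on it. Lemma 2.4(iv) gives $H_c^*(\mathcal G_k)=0$. If $K\ge2\ell$, summing (3.4) gives

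$$e\ge\nu_{K+1}\ge\sum_{k=2\ell}^K(k+1)\ge\tfrac12(K+1-2\ell)^2.$$

Hence $K+1\le\sqrt{2e}+2\ell$, and this also holds if $K<2\ell$. Since $\ell\le\binom b2$, we conclude that $s\le\ell(K+1)\le N_b(e)$. □

The next theorem takes the place of [13, Lemma 2.5].

**Theorem 3.3.** *Let $g$ satisfy* (C1)–(C4), *and let it satisfy* (C5) *and* (T$_b$) *at $x^*$. Let $\xi$ belong to an $e$-dimensional face of $\partial\psi(x^*)$. Then there is $S\subset\mathcal V(x^*)$ such that*

$$|S|\le N_b(e)\qquad\text{and}\qquad\xi\in\operatorname{co}\partial_xg(x^*,S).$$

*Proof.* Write $K_v:=\partial_xg(x^*,v)$. For a closed set $B\subset\mathbb R^n$ define the compact set

$$Z(B):=\{v\in\mathcal V(x^*):K_v\cap B\ne\emptyset\}.$$

Put $H(d,t):=\{\zeta:\langle\zeta,d\rangle\ge t\}$, where $d=0$ is allowed. Call a face $\Phi$ of $\partial\psi(x^*)$ *good* if $\beta(Z(\Phi\cap H(d,t)))\le b$ for all $d$ and $t$.

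We first show that $\partial\psi(x^*)$ itself is good. By (C3) and (C5) there are $\tau_l\downarrow0$ such that

$$Z(H(d,t))\subset Z_l:=\{v\in\mathcal V:g(x^*+\tau_ld,v)\ge\psi(x^*)+\tau_l(t-1/l)\}.$$

For large $l$, (T$_b$) gives $\beta(Z_l)\le b$.

Suppose that $v_l\in Z_l$ and $v_l\to v$ along a subsequence. Then $v\in\mathcal V(x^*)$ by (C1). Since $g(x^*,v_l)\le\psi(x^*)$, Lebourg's mean value theorem [5, Theorem 2.3.7] gives $x_l\to x^*$ and $\zeta_l\in\partial_xg(x_l,v_l)$ with $\langle\zeta_l,d\rangle\ge t-1/l$. By (C2) and (C4), $v\in Z(H(d,t))$. Thus every neighborhood of $Z(H(d,t))$ contains $Z_l$ for large $l$, and Lemma 2.3 applies.

Next let $\Phi$ be good, and let $\Phi'$ be the face on which $\langle\cdot,d_0\rangle$ attains its maximum $t_0$ over $\Phi$. As $l\to\infty$, the compact sets $\Phi\cap H(d+ld_0,t+lt_0)$ decrease to $\Phi'\cap H(d,t)$. Since each $K_v$ is compact, the corresponding sets $Z(\cdot)$ decrease to $Z(\Phi'\cap H(d,t))$. By Lemma 2.3, $\Phi'$ is good. Every nonempty face is reached by a finite chain in which each member is an exposed face of the preceding one. So all nonempty faces are good.

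Finally, let $\Phi$ be the given face, and let $L\cong\mathbb R^e$ be the linear space parallel to it. Put $W:=Z(\Phi)$ and

$$A(d):=Z\big(\Phi\cap H(d,\langle\xi,d\rangle)\big)\qquad(d\in L).$$

This map has a closed graph. By Lemma 2.1, $\xi$ is a convex combination of points of the sets $K_v$, $v\in\mathcal V(x^*)$. The points with positive weight lie in the face $\Phi$, so $A(d)\ne\emptyset$. Moreover,

$$\{d:v\notin A(d)\}=\{d\in L:\langle\zeta-\xi,d\rangle<0\ \text{ for all }\zeta\in K_v\cap\Phi\}$$

is convex. Theorem 3.2 gives a transversal $S$ with $|S|\le N_b(e)$. No $d\in L$ strictly separates $\xi$ from the compact convex set $\operatorname{co}\bigcup_{v\in S}(K_v\cap\Phi)$, so this set contains $\xi$. □

Taking $\mathcal V=K$, $g(x,v)=\langle x,v\rangle$ and $x^*=0$ gives a geometric statement.

**Corollary 3.4.** *Let $K\subset\mathbb R^n$ be compact, and suppose that $\beta(K\cap H)\le b$ for every closed half-space $H$. Then every point of $\operatorname{co}K$ is a convex combination of at most $N_b(n)$ points of $K$.*

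## 4. Necessary optimality theorems

We write $\mathcal U_i(x)$ and $\mathcal V_j(x)$ for the sets of maximizers of $f_i(x,\cdot)$ and $g_j(x,\cdot)$.

**Definition 4.1** ([13]). The constraint qualification (ENMFCQ) holds at $x^*\in\mathcal C$ if some $d\in\mathbb R^n$ satisfies $g_{jx}^\circ(x^*,v;d)<0$ whenever $\psi_j(x^*)=0$ and $v\in\mathcal V_j(x^*)$.

We recall the usual multiplier rule.

**Lemma 4.2.** *Let the $g_j$ satisfy* (C1)–(C4), *and let $\theta_1,\dots,\theta_p$ be locally Lipschitz. Let $x^*\in\mathcal C$, and suppose that no $x\in\mathcal C$ has $\theta_i(x)<\theta_i(x^*)$ for all $i$. Then there are $\mu_i,\lambda_j\ge0$, not all zero, such that*

$$0\in\sum_{i=1}^p\mu_i\partial\theta_i(x^*)+\sum_{j=1}^m\lambda_j\partial\psi_j(x^*),\qquad\lambda_j\psi_j(x^*)=0\ \text{ for all }j.\tag{4.1}$$

*Under* (ENMFCQ), *the $\mu_i$ are not all zero.*

*Proof.* The maximum of the functions $\theta_i-\theta_i(x^*)$ and $\psi_j$ is nonnegative and vanishes at $x^*$. So (4.1) follows from [5, Propositions 2.3.2 and 2.3.12]. By Lemma 2.1, the direction $d$ in (ENMFCQ) satisfies $\langle\zeta,d\rangle<0$ for all $\zeta\in\partial\psi_j(x^*)$ with $\psi_j(x^*)=0$. This excludes $\mu=0$. □

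**Theorem 4.3.** *Let $x^*$ be a weakly robust efficient solution of* (UMP). *Assume that all $f_i$ and $g_j$ satisfy* (C1)–(C4), *and that they satisfy* (C5) *and* (T$_b$) *at $x^*$. Then there are $\mu_i,\lambda_j\ge0$, not all zero, and nonempty finite sets $S_i\subset\mathcal U_i(x^*)$ and $S_{p+j}\subset\mathcal V_j(x^*)$ such that*

$$\begin{gathered}0\in\sum_{i=1}^p\mu_i\operatorname{co}\partial_xf_i(x^*,S_i)+\sum_{j=1}^m\lambda_j\operatorname{co}\partial_xg_j(x^*,S_{p+j}),\\ \lambda_jg_j(x^*,v)=0\qquad(v\in S_{p+j},\ j=1,\dots,m),\end{gathered}\tag{4.2}$$

*and, for some integers $e_k\ge0$,*

$$|S_k|\le N_b(e_k)\quad(k=1,\dots,p+m),\qquad e_1+\dots+e_{p+m}\le n.\tag{4.3}$$

*In particular, for $b=2$,*

$$\sum_{k:\,|S_k|\ge2}\left[\binom{|S_k|+1}2-2\right]\le n.\tag{4.4}$$

*If* (ENMFCQ) *holds at $x^*$, then the $\mu_i$ are not all zero.*

*Proof.* Take multipliers from Lemma 4.2 with $\theta_i=\phi_i$. Consider the tuples $(\xi_1,\dots,\xi_{p+m})$ with $\xi_i\in\partial\phi_i(x^*)$, $\xi_{p+j}\in\partial\psi_j(x^*)$ and

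$$\sum_i\mu_i\xi_i+\sum_j\lambda_j\xi_{p+j}=0.$$

They form a nonempty compact convex set. As in [16], choose an extreme point of it.

Let $\Phi_k$ be the face of the corresponding generalized gradient that has $\xi_k$ in its relative interior, and put $e_k:=\dim\Phi_k$. If $\sum_ke_k>n$, some nonzero direction parallel to $\prod_k\Phi_k$ preserves the $n$ linear equations above. This contradicts extremality, so $\sum_ke_k\le n$.

Applying Theorem 3.3 to each $\xi_k$ gives (4.2) and (4.3). Inequality (4.4) follows from the definition of $N_2$. □

**Theorem 4.4.** *Under the assumptions of Theorem 4.3, let $x^*$ be properly robust efficient, and let* (ENMFCQ) *hold at $x^*$. Then the conclusions of Theorem 4.3 hold with $\mu_i>0$ for all $i$.*

*Proof.* We follow Geoffrion's argument [9]. Fix $i$, and put $\theta_i:=\phi_i$ and $\theta_k:=\phi_i+M\phi_k$ for $k\ne i$. By proper efficiency, no feasible point decreases all the $\theta_k$.

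Apply Lemma 4.2 and the sum rule for generalized gradients. This gives a relation (4.1) for $\phi_1,\dots,\phi_p$ in which $\partial\phi_i(x^*)$ has a positive coefficient. Add these $p$ relations. Since generalized gradients are convex, the result is again of the form (4.1), now with all $\mu_i>0$. The proof of Theorem 4.3 applies to these multipliers and does not change them. □

**Example 4.5.** We show that equality can be forced in (4.4), for any prescribed numbers $s_1,\dots,s_p\ge2$ of scenarios.

For $s\ge2$, let $\Sigma_s$ be the unit sphere of $\mathbb R^{s-1}$. Let $E_s$ be the space of restrictions to $\Sigma_s$ of polynomials of degree at most two that have mean zero. Then $\dim E_s=\binom{s+1}2-2$. Consider the unconstrained problem with

$$x=(x_1,\dots,x_p)\in E_{s_1}\times\dots\times E_{s_p},\qquad\mathcal U_i=\Sigma_{s_i},\qquad f_i(x,u)=x_i(u).$$

Here $n=\sum_i\big[\binom{s_i+1}2-2\big]$, and (C1)–(C5) hold. Since every $\phi_i\ge0$, the point $x^*=0$ is properly robust efficient.

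To verify (T$_2$), identify $\Sigma_s$ with the set of null lines of

$$\Lambda=u_1^2+\dots+u_{s-1}^2-u_0^2.$$

A superlevel set is then $\{Q\ge0\}$ for a quadratic form $Q$ on $\mathbb R^s$. By approximating $Q$ from above and using Lemma 2.3, we may assume that $\Lambda^{-1}Q$ has simple eigenvalues.

The space then splits, orthogonally for both forms, into eigenlines and planes belonging to pairs of nonreal eigenvalues. The form $\Lambda$ is indefinite on any such plane, so there is at most one. Apply an isometry of $\Lambda$, add a multiple of $\Lambda$ to $Q$, and rescale by a positive number. This brings $Q$ to one of the forms

$$Q=\sum_{k\ge1}c_ku_k^2\qquad\text{or}\qquad Q=u_0u_1+\sum_{k\ge2}c_ku_k^2.$$

In the first case, $\{Q\ge0\}$ is empty or deformation retracts onto the unit sphere in the coordinates with $c_k\ge0$. In the second case, put $u_0=1$ and $u_1=\cos\vartheta$. On each meridian, the inequality $Q\ge0$ is a lower bound on $\cos\vartheta/\sin^2\vartheta$, which decreases from $+\infty$ to $-\infty$. The set therefore contracts along meridians to the pole $\vartheta=0$. Thus (T$_2$) holds.

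Suppose now that (4.2) holds with all $\mu_i>0$. Then each $S_i$ carries probability weights $\pi_u$ that reproduce the mean of every quadratic polynomial on $\Sigma_{s_i}$. Hence

$$\sum_{u\in S_i}\pi_u\begin{pmatrix}1\\u\end{pmatrix}\begin{pmatrix}1\\u\end{pmatrix}^{\!\top}=\operatorname{diag}\Big(1,\frac1{s_i-1},\dots,\frac1{s_i-1}\Big).$$

This matrix has rank $s_i$, so $|S_i|\ge s_i$. Therefore (4.4) is an equality. Since (T$_2$) implies (T$_b$), the case $p=1$ also shows that the order $\sqrt n$ cannot be lowered for any $b\ge2$.

**Remark 4.6.** Connectedness of the superlevel sets does not give a square-root law. The union of the edges of an $n$-simplex meets every half-space in a connected or empty set, yet the barycenter needs at least $(n+1)/2$ of its points.

We have not determined the best dependence on $b$. In Example 4.5 with $p=1$, replace the sphere by $q$ disjoint copies, and use the functions of total mean zero that are quadratic on each copy. Then $b=2q$ and $n=q\big[\binom{s+1}2-1\big]-1$, and $qs$ scenarios are needed. As $s\to\infty$ we have $qs\sim\sqrt{bn}$. So the best coefficient of $\sqrt n$ lies between the orders $\sqrt b$ and $b^2$.
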